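\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\CK}{\mathcal{C}_K}
\begin{document}

\title{An exact threshold for stability and instability of linear retrial queues with nonlattice retrial times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the critical arrival rate of the single server retrial queue with Poisson arrivals, stationary ergodic service times of finite mean and the classical linear policy, for every nonlattice retrial distribution. Below this rate the system couples with a unique stationary ergodic regime. Above it the orbit size tends to infinity in probability. The critical rate can be smaller than the service rate, even if the retrial times have a density and a finite mean. For i.i.d.\ service times, the system is stable if and only if the load is less than one and the maximum of $\lceil\sigma^2\rceil$ retrial times has finite mean, where $\sigma$ is a service time. Load less than one suffices for all stationary ergodic service sequences if and only if the retrial tail is $O(x^{-2})$. If the retrial times have finite variance, it also gives strong coupling convergence.
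\end{abstract}

\section*{Introduction}

In a retrial queue, a customer who finds the server busy goes to an orbit and tries again later. Under the classical linear policy the customers in orbit retry independently of one another. A large orbit should then leave the server almost no idle time, so one expects stability whenever the load $\rho$ is less than one. With a general retrial distribution there is a competing effect. A congestion of $x$ customers lasts for a time of order $x$ and produces about $x^2$ failed attempts, each of which may send a customer away for a very long time. Such customers can accumulate although the server has spare capacity.

This paper determines when that happens. For exponential retrial times and stationary ergodic service times, sufficient stability conditions are due to Altman and Borovkov (1997) and Kernane and A\"{\i}ssani (2006). Liang and Kulkarni (1993) showed that $\rho<1$ does not suffice for single server retrial queues in full generality, but does when interarrival and retrial times are finite mixtures of Erlang laws. He, Li and Zhao (2000) proved the load condition for multiserver systems with phase type service and retrial times. Regenerative methods were developed by Morozov (2007) and Morozov and Phung-Duc (2017). For general retrial times and independent service times, sufficient conditions were given by Koba and Kovalenko (2004), for nonlattice laws subject to an extra estimate, and by Nekrasova (2022), using Lorden's inequality. The closest work is Kernane (2008). Its Theorem 1 asserts that, for Poisson arrivals, stationary ergodic service times and any retrial density, $\rho<1$ gives strong coupling convergence and $\rho>1$ gives instability. The first assertion is false in that generality. Its proof treats the residual retrial times as independent variables unaffected by the history of the queue, and Section 2.1 below gives a system with finite means that is unstable at every positive load. We replace that theorem by an exact threshold, valid for all nonlattice retrial laws. We know of no earlier criterion of this kind, even for i.i.d.\ service times.

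Our approach is to include the residual times in the state, bound the number of attempts by the waiting times of an ordinary queue, and then use renovating events (Borovkov, 1998). The idea that a large active orbit suppresses idle time comes from the works above. Section 1 establishes the threshold. Section 2 turns it into a necessary and sufficient moment condition for i.i.d.\ service times. Section 3 identifies the nonlattice retrial laws for which $\rho<1$ always suffices, and proves strong coupling under finite variance.

\section{Linear Retrial Policy}

Customers arrive at a single server in a Poisson process of rate $\lambda>0$. The successive service durations $\sigma_n>0$, $n\in\mathbb{Z}$, form a stationary ergodic sequence $\sigma$ with finite mean, and $\rho=\lambda\E\sigma_1$. An \emph{attempt} is an arrival or a retrial. After a blocked attempt the customer waits for a fresh copy of a random variable $r\in(0,\infty)$ with distribution $R$, and then tries again. Arrivals, service times and retrial times are mutually independent. Put $\Rb(x)=\Pp(r>x)$ for real $x$. We assume throughout that $R$ is \emph{nonlattice}, that is, not concentrated on any set $d\mathbb{Z}$. Every law with a density is nonlattice.

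Cycle $n$ begins at the instant $s_n$ when service $n-1$ ends. The state $X_n$ is the finite multiset of residual retrial times at $s_n$, and $Q_n=|X_n|$ is the orbit size. Let $\gamma_n$ be the residual arrival time, which is exponential with rate $\lambda$. Service $n$ occupies $[t_n,s_{n+1})$, where
\[
t_n=s_n+\min(\gamma_n,\min X_n),\qquad s_{n+1}=t_n+\sigma_n,\qquad \min\emptyset=\infty .
\]
Simultaneous attempts are handled one at a time. The arrivals during service $n$ are read from an independent Poisson process $\Pi_n$, and their number is $N_n$. The $k$th attempt blocked during this service receives the retrial time $r_{n,k}$, and the number of these attempts is $B_n$. Then
\begin{equation}\label{rec}
Q_{n+1}=Q_n+N_n-\I\{\min X_n\le\gamma_n\}.
\end{equation}
The retrial times drawn by one customer during service $n$, except the last, add up to at most $\sigma_n$. Hence $B_n$ is finite and
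\begin{equation}\label{count}
\sum_{k\le B_n}(r_{n,k}\wedge1)\le Q_{n+1}(1+\sigma_n).
\end{equation}
Thus $X_n$ is a stochastic recursive sequence, driven by the stationary ergodic sequence $\zeta_n=(\sigma_n,\gamma_n,\Pi_n,(r_{n,k})_{k\ge1})$. Let $U$ be the shift of $\zeta$. An initial state $X_0$ is \emph{admissible} if $(X_0,\sigma)$ is independent of $(\gamma_n,\Pi_n,(r_{n,k})_k)_{n\ge0}$.

We call the system \emph{stable} if the recursion has a stationary solution $\widetilde X_n=U^n\widetilde X_0$, with $\widetilde X_0$ a function of $(\zeta_j)_{j<0}$, such that
\[
\lim_{n\to\infty}\Pp\{X_k=\widetilde X_k\text{ for all }k\ge n\}=1
\]
for every admissible $X_0$. This is coupling convergence, and it implies convergence in total variation. The solution $\widetilde X$ is ergodic, being a factor of $\zeta$. It is also unique: if $X$ is an admissible solution that is jointly stationary with $\zeta$, then $\Pp(X_0\ne\widetilde X_0)=\Pp(X_n\ne\widetilde X_n)\to0$. We call the system \emph{unstable} if $Q_n\to\infty$ in probability for every admissible $X_0$.

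For $a>\E\sigma_1$, let
\[
V_n=V_n(a)=\sup_{k\ge0}\sum_{j=n-k}^{n-1}(\sigma_j-a),\qquad\text{so that}\quad V_{n+1}=(V_n+\sigma_n-a)^+ .
\]
This is the stationary waiting time in the ordinary queue with constant interarrival time $a$. Define
\begin{gather*}
H(a)=\sum_{k\ge1}\bigl(1+V_{-k}(a)\bigr)\Rb(k),\\
\lambda^*=\sup\{1/a:\ a>\E\sigma_1,\ H(a)<\infty\text{ a.s.}\},
\end{gather*}
with $\sup\emptyset=0$. The series $H(a)$ is nonincreasing in $a$. The number $\lambda^*\in[0,1/\E\sigma_1]$ depends only on $R$ and the law of $\sigma$.

\begin{thm}\label{main}
Let $R$ be nonlattice. If $\lambda<\lambda^*$, the system is stable. If $\lambda>\lambda^*$, or if $\lambda\E\sigma_1\ge1$, it is unstable.
\end{thm}

The proof occupies the rest of this section. The letter $C$ denotes finite constants that may change from line to line. The nonlattice assumption enters through the following fact (Feller, 1971, Section V.4a).
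\begin{itemize}
\item[(S)] For each $\delta>0$ there is $L_0$ such that every $x\ge L_0$ is at distance less than $\delta$ from a finite sum of points of the support of $R$. By compactness, finitely many sums suffice for all $x$ in a bounded part of $[L_0,\infty)$.
\end{itemize}

\subsection{The series $H(a)$}

Since $\sigma_{-1}+\dots+\sigma_{-l}=l\E\sigma_1+o(l)$ a.s., the following holds almost surely.
\begin{itemize}
\item[(V)] $V_{-k}=o(k)$. For all large $k$, the suprema defining $V_{-1},\dots,V_{-k}$ are attained by sums that involve only indices $j\ge-2k$.
\end{itemize}

\begin{lem}\label{series}
Fix $a>\E\sigma_1$, $c>0$ and $M\in\mathbb{R}$, and put $\varphi(k)=\Rb(ck-M)$. The series $H(a)$ and $\sum_k(1+V_{-k})\varphi(k)$ either both converge a.s.\ or both diverge a.s. In the first case $\E r<\infty$ and
\begin{equation}\label{weighted}
\sum_{k\ge1}(1+\sigma_{-k})(1+V_{1-k})\varphi(k)<\infty\quad\text{a.s.}
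\end{equation}
\end{lem}

\begin{proof}
Let $\varphi\le1$ be any sequence that decreases to zero. Put $Y_n=1+V_n$ and $H_n=\sum_{k\ge1}Y_{n-k}\varphi(k)$. Since $H_1\le Y_0+H_0$, the event $\{H_0<\infty\}$ is a.s.\ invariant and has probability $0$ or $1$.

Suppose that it has probability $1$. We show that $\sum_kY_{-k}\varphi(\lceil k/2\rceil)$ also converges, by adapting the change of aperture argument for area integrals (Coifman, Meyer and Stein, 1985). Let $A_n=\{H_n\le b\}$. Let $A_n'\subset A_n$ be the event that, for every $l\ge1$, at most $l/4$ of $A_{n-l+1},\dots,A_n$ fail. The maximal ergodic inequality gives $1-\Pp(A_0')\le4(1-\Pp(A_0))$, so $\Pp(A_0')>0$ for large $b$. For every $k$,
\[
\sum_{n=1}^{2k}\I_{A_n'}\le4\sum_{n=1}^{k}\I_{A_n}.
\]
Indeed, if $A_n'$ occurs for some $n\in(k,2k]$, then at least $k/2$ of $A_1,\dots,A_k$ occur. Otherwise the inclusion $A_n'\subset A_n$ suffices. Multiply by $Y_0(\varphi(k)-\varphi(k+1))$, sum over $k$ and use stationarity. This gives
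\[
\E\Bigl[\I_{A_0'}\sum_kY_{-k}\varphi(\lceil k/2\rceil)\Bigr]\le4\E[\I_{A_0}H_0]\le4b .
\]
So the new series converges with positive probability, hence a.s. The first assertion follows by iteration, since $\Rb(c'k-M')\le\Rb(c\lceil k/2^p\rceil-M)$ for large $k$ whenever $c2^{-p}<c'$.

If $H(a)<\infty$, then $\sum\Rb(k)<\infty$ and so $\E r<\infty$. The recursion for $V$ gives $(\sigma_j-a)^+\le V_{j+1}$ and
\[
(\sigma_j-a)^+V_{j+1}\le V_{j+1}^2-V_j^2+2aV_j .
\]
As $\varphi$ is nonincreasing, $\sum_{k\le n}\varphi(k)(V_{1-k}^2-V_{-k}^2)\le V_0^2$. Therefore the series (\ref{weighted}) is at most $(2+a)H_1+V_0^2+2aH_0$.
\end{proof}

\subsection{The number of customers who retry}

Let $\lambda<\lambda^*$, and choose $a>\E\sigma_1$ with $\lambda a<1$ and $H(a)<\infty$ a.s. In this subsection and the next, the sequence $\sigma$ and the initial state are fixed, $s_0=0$, and $\Pp$ and $\E$ are conditional on them. (The symbol $\E\sigma_1$ keeps its meaning.)

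We work in real time. Let $\mathcal F_t$ be the history before $t$, including the retrial times already drawn. The arrivals from $t$ on form a Poisson process independent of $\mathcal F_t$. To estimate a probability given $\mathcal F_t$, we may assign to each customer an independent renewal process of \emph{potential attempts}, started at its next attempt, and discard the points that follow its entry into service. This does not change the law of the system.

For an integer $t\ge0$, call $[t,t+1)$ slot $t$. In this slot, let $e_t$ be the number of arrivals, $d_t$ the number of services begun, and $z_t$ the number of distinct customers who make an attempt. Note that $z_t-e_t$ is $\mathcal F_t$-measurable.

Choose $\delta$, with $1/\delta$ an integer, such that
\[
\mu:=\frac{1-\delta}{a+2\delta}>\lambda,\qquad\text{and put}\quad\eta=\tfrac18\min(1,\mu-\lambda).
\]
Let $\kappa<\infty$ be the mean number of points in $[0,1]$ of a renewal process with law $R$ and a point at $0$. If a customer attempts in slot $i$, then its first potential attempt after that slot falls in slot $i+k$ with probability at most
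\[
q_k=\kappa\,\Pp(k-1<r<k+1).
\]
This bound holds whatever the position of its first attempt in slot $i$. Since $\E r<\infty$, we can fix an integer $L\ge1$ with $\sum_{k>L}kq_k\le\eta$.

Call an integer $s$ \emph{crowded} if at least $K_0$ of the customers in orbit just before $s$ have their next attempt before $s+L$. The constant $K_0$ is chosen below.

\begin{lem}\label{idle}
There is an integer $D$ with the following property. For every $\varepsilon>0$ one can choose $K_0$ so that, on the event that $s$ is crowded, with probability at least $1-\varepsilon$ given $\mathcal F_s$, the idle time in slot $s+D$ is at most
\begin{equation}\label{eff}
\delta(1+d_{s+D})+\frac{\delta}{D+1}\sum_{i=s}^{s+D}d_i .
\end{equation}
\end{lem}

\begin{proof}
Divide slot $s+D$ into $2/\delta$ equal intervals. By (S), there are $D$ and $p>0$ such that a renewal process started anywhere in $[s,s+L]$ hits any given one of them with probability at least $p$. For large $K_0$, with probability at least $1-\varepsilon$, every interval therefore contains potential attempts of more than $(D+1)/\delta$ distinct customers.

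Work on this event. If $\sum_{i=s}^{s+D}d_i\ge(D+1)/\delta$, then (\ref{eff}) exceeds $1$. Otherwise every interval contains a real attempt. The idle stretches within the slot then have length at most $\delta$, and there are at most $1+d_{s+D}$ of them.
\end{proof}

Let $J_s$ be the indicator that $s$ is crowded and the bound (\ref{eff}) fails. It is $\mathcal F_{s+D+1}$-measurable. Put $J(s,t)=\sum_{s\le i<t}J_i$. H\"older's inequality over the residue classes modulo $D+1$ gives $\E e^{J(s,t)/a}\le(1+\varepsilon e^{(D+1)/a})^{t-s}$. We fix $\varepsilon$, and with it $K_0$, so that
\begin{equation}\label{J}
\E e^{J(s,t)/a}\le e^{\eta(t-s)} .
\end{equation}

\begin{lem}\label{barrier}
Put $\tau_j=s_{j+1}-s_j$ and $\Gamma_j=(t_j,\ s_{j+1}+2V_{j+1}/a)$. There are random variables $\xi_t\ge0$ with $\sup_t\E\xi_t^2<\infty$ such that
\begin{equation}\label{z}
z_t\le\xi_t+(1+2/a)\sum_{j\ge0}\tau_j\I\{t\in\Gamma_j\}.
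\end{equation}
\end{lem}

\begin{proof}
Let $F_t=\max_{0\le i\le t}(z_i-(t-i))$. For integers $0\le s\le t$ we write $u=t-s$.

\emph{Returns from long retrial times.} For $0\le i<s$, let $Z_i$ count the customers who attempt in slot $i$ and whose next attempt after that slot lies in $[s+L,t+1)$. Put $Z(s,t)=\sum_{i<s}Z_i$. Given $\mathcal F_i$ and the arrivals in slot $i$, the variable $Z_i$ is bounded by a sum of $z_i$ independent indicators, each of mean at most $p_i=\sum_{k=s+L-i}^{t-i}q_k$. Thus $\E[e^{Z_i-2z_ip_i}\mid\mathcal F_i]\le1$. Both $Z_i$ and $z_i$ are $\mathcal F_{i+1}$-measurable, so
\begin{equation}\label{mart}
\E e^{\Delta(s,t)}\le1,\qquad\text{where}\quad\Delta(s,t)=Z(s,t)-2\sum_{i<s}z_ip_i .
\end{equation}
Next,
\[
\sum_{i<s}z_ip_i\le\sum_{n\ge1}(F_t+u+n)\sum_{k=n+L}^{n+u}q_k\le\eta(F_t+u)+\eta u .
\]
The last step holds because each $k>L$ occurs for at most $\min(k,u)$ values of $n$, all of them less than $k$. Hence
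\begin{equation}\label{Z}
Z(s,t)\le\Delta(s,t)+F_t/4+4\eta u .
\end{equation}

\emph{Balance of customers and of time.} Given $t$, let $s$ be the largest integer in $[0,t]$ that is not crowded, or $s=0$ if there is none. Put $d=\sum_{s\le i<t}d_i$. The $z_t$ customers of slot $t$ are distinct from the $d$ who enter service in $[s,t)$. Each of these customers either arrives in $[s,t+1)$, or is already in orbit with its next attempt in that interval. Therefore
\begin{equation}\label{bal}
z_t+d\le K_0+Q_0+Z(s,t)+e_s+\dots+e_t .
\end{equation}
Let $j$ be the last service begun before $t$. If there is none, read $V_{j+1}$ as $0$ in this step. The busy time in $[s,t)$ is at most $\sigma_{j-d}+\dots+\sigma_j\le V_{j+1}+a(d+1)$, or is zero if no service has begun. All of $s+1,\dots,t$ are crowded, so the idle time is at most $D+1+\delta u+2\delta d+J(s,t)$. The two times add up to $u$, which gives
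\begin{equation}\label{d}
d\ge\mu u-\bigl(V_{j+1}+a+D+1+J(s,t)\bigr)/a .
\end{equation}
For $l\ge0$ define
\[
h_l(t)=\I\{t>t_l\}\Bigl(\frac{V_{l+1}}a-\frac{(t-s_{l+1})^+}2\Bigr)^+,\qquad\Phi_t=\max_{l\ge0}h_l(t).
\]
Let $g_t$ be the time since the last arrival before $t$, with $g_t=t$ if there is none. No customer arrives in $[s_{j+1},t)$, so $V_{j+1}/a\le\Phi_t+g_t/2$. Combining (\ref{Z})--(\ref{d}) with $\mu\ge\lambda+8\eta$, we obtain
\begin{equation}\label{loop}
z_t\le\Phi_t+F_t/4+\xi_t',
\end{equation}
where
\begin{align*}
\xi_t'={}&C+Q_0+g_t/2+\max_{s\le t}\bigl(\Delta(s,t)-\eta u\bigr)^+\\
&+\max_{s\le t}\bigl(J(s,t)/a-2\eta u\bigr)^++\max_{s\le t}\bigl(e_s+\dots+e_t-(\lambda+\eta)u\bigr)^+ .
\end{align*}
By (\ref{J}), (\ref{mart}), the Chernoff bound for Poisson variables and a union bound over $s$, the tail of $\xi_t'$ is exponentially bounded, uniformly in $t$.

\emph{Eliminating $F_t$.} For $i\le t$ we have $F_i\le F_t+(t-i)$ and $\Phi_i\le\Phi_t+(t-i)/2$. Applying (\ref{loop}) at each $i\le t$ gives
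\[
F_t\le\Phi_t+F_t/4+\xi_t'',\qquad\xi_t''=\max_{i\le t}\bigl(\xi_i'-(t-i)/4\bigr).
\]
So $z_t\le F_t\le2\Phi_t+2\xi_t''$, and $\xi_t''$ again has a uniformly exponential tail.

Finally, $h_l$ vanishes outside $\Gamma_l$. On $\Gamma_l$ we have $h_l-h_{l-1}\le\sigma_l/a+\tau_l/2$ for $l\ge1$, and $h_0\le(V_0+\sigma_0)/a$. Summing the increments yields
\[
\Phi_t\le V_0/a+(1/a+1/2)\sum_l\tau_l\I\{t\in\Gamma_l\}.
\]
This proves (\ref{z}) with $\xi_t=2\xi_t''+2V_0/a$.
\end{proof}

\subsection{Tightness}

Let $\CK$ be the set of states with at most $K$ customers and no residual time greater than $K$.

\begin{lem}\label{tight}
For almost every $\sigma$ and every initial state,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Pp(X_n\notin\CK)=0 .
\]
\end{lem}

\begin{proof}
For $y\ge0$, let $Q_n(y)$ count the elements of $X_n$ that are at least $y$. Take $n$ so large that $\sigma_0+\dots+\sigma_{n-1}$ exceeds all initial residual times. Let $w_n(t)$ be this sum minus the busy time in $[0,t)$. It is $\mathcal F_t$-measurable. It is positive exactly when $t<s_n$, and then $w_n(t)\le s_n-t$.

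A customer counted by $Q_n(y)$ was last blocked in some slot $t<s_n$, where it drew a retrial time greater than $w_n(t)+y-1$. Each customer who attempts in a slot has on average at most $\kappa$ potential attempts there. Consequently
\begin{equation}\label{Qy}
\E Q_n(y)\le\kappa\,\E\sum_{0\le t<s_n}z_t\,\Rb(w_n(t)+y-1).
\end{equation}

Put $c=\E\sigma_1/2$. Let $G$ be the set of $n$ such that
\[
\sigma_{j+1}+\dots+\sigma_{n-1}-2V_{j+1}/a\ge c(n-j)-M+1\quad\text{for all }j<n .
\]
By (V) and the ergodic theorem, the density of $G$ tends to $1$ as $M\to\infty$. Let $n\in G$ and $t<s_n$. If $t\in\Gamma_j$, or if $s_j\le t<s_{j+1}$, then $j<n$ and
\begin{equation}\label{w}
w_n(t)\ge\sigma_{j+1}+\dots+\sigma_{n-1}-(t-s_{j+1})^+\ge c(n-j)-M+1 .
\end{equation}

Insert (\ref{z}) in (\ref{Qy}). The interval $\Gamma_j$ contains at most $C(1+V_{j+1})$ integers, and $\E\tau_j\le\sigma_j+1/\lambda$. So for $n\in G$ the second term of (\ref{z}) contributes at most
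\[
\Psi_n(y)=C\sum_{k\ge1}(1+\sigma_{n-k})(1+V_{n-k+1})\Rb(ck-M+y),
\]
where $C$ depends only on $a$, $\lambda$ and $R$. This is a stationary function of $\sigma$. By Lemma \ref{series} it is finite, and it decreases to $0$ as $y\to\infty$.

Let $\alpha_n(y)$ be the contribution of $\xi_t$, and put $\beta(y)=\sum_{k\ge1}\Rb(ck-M+y)$. This too is finite and decreases to $0$. For each $t$, apply (\ref{w}) with the cycle $j$ that contains $t$, and sum over $n$ first. We get
\[
\sum_{n\in G,\ 1\le n\le N}\alpha_n(y)\le\kappa\beta(y)\sum_{t\ge0}(\E\xi_t^2)^{1/2}\,\Pp(s_N>t)^{1/2}\le C'\beta(y)N .
\]
Here we used $s_N\le\sum_{0\le j<N}(\sigma_j+\gamma_j)$, which gives $\E s_N^4=O(N^4)$. The constant $C'$ may depend on $\sigma$ and the initial state, but not on $y$ or $N$.

Now $\Pp(X_n\notin\CK)\le\E Q_n(0)/K+\E Q_n(K)$. The upper limit in the lemma is therefore at most the sum of three terms: the density of the complement of $G$, the stationary mean of $\min(1,\Psi_0(0)/K+\Psi_0(K))$, and $C'(\beta(0)/K+\beta(K))$. Let $K\to\infty$ and then $M\to\infty$.
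\end{proof}

\subsection{Renovating events and the stationary regime}

Let $K$ be an integer with $\Pp(1/K\le r\le K)>0$. Let $E_n$ be the event that, for $n\le j<n+K$,
\[
\gamma_j>K,\qquad N_j=0,\qquad r_{j,k}\in[1/K,K]\ \text{ for all }k\le K^2(1+\sigma_j)+1 .
\]
The sequence $\pi_n=\Pp(E_n\mid\sigma)$ is stationary and strictly positive. Suppose that $E_n$ occurs and $X_j\in\CK$ for some such $j$. Then (\ref{rec}) gives $Q_{j+1}=(Q_j-1)^+$, and (\ref{count}) gives $B_j\le K^2(1+\sigma_j)$. Hence $X_{j+1}\in\CK$, and so
\begin{equation}\label{clear}
X_{n+K}=\emptyset\quad\text{on }E_n\cap\{X_n\in\CK\}.
\end{equation}

\begin{proof}[Proof of stability in Theorem \ref{main}]
Condition on $\sigma$, and let $X$ and $X'$ be driven by the same $\zeta$ from two fixed states. Given $\varepsilon>0$, Lemma \ref{tight} and the ergodic theorem provide $K$ and $\pi>0$ such that the events $A_n=\{X_n,X_n'\in\CK,\ \pi_n\ge\pi\}$ satisfy
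\[
\liminf_N\frac1N\sum_{n=1}^N\Pp(A_n\mid\sigma)\ge1-\varepsilon .
\]
So $A_n$ occurs infinitely often with probability at least $1-\varepsilon$. On $A_n$, by (\ref{clear}), the probability that $X_{n+K}=X'_{n+K}=\emptyset$ given the past is at least $\pi$. By L\'evy's zero-one law, and since $\varepsilon$ is arbitrary, \emph{any two trajectories are a.s.\ simultaneously empty infinitely often}. Fatou's lemma also shows that the unconditional probability $\Pp(X_n=\emptyset)$ does not tend to zero.

It remains to construct a stationary solution. We use a mass transport argument of the kind developed by Baccelli, Haji-Mirsadeghi and Khezeli (2018). Let $X^m$ be the trajectory started empty at index $m$, and put
\begin{gather*}
f(m)=\min\{n>m:X_n^m=\emptyset\},\\
\mathcal S=\{n:X^m_n=\emptyset\text{ for infinitely many }m<n\}.
\end{gather*}
The indices at which $X^m$ is empty are the iterates of $m$ under $f$. We have $\Pp(0\in\mathcal S)\ge\limsup_m\Pp(X_0^{-m}=\emptyset)>0$. By ergodicity, $\mathcal S$ is a.s.\ unbounded below.

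Stationarity gives $\E|f^{-1}(0)|=\sum_m\Pp(f(0)=-m)=1$, so all preimages are finite. It follows that each point of $\mathcal S$ has a preimage in $\mathcal S$. Also $f(\mathcal S)\subset\mathcal S$, and the same calculation gives $\E|f^{-1}(0)\cap\mathcal S|=\Pp(0\in\mathcal S)$. Hence $f$ is a.s.\ a bijection of $\mathcal S$.

Any two points $m<m'$ of $\mathcal S$ have a common iterate, by the first paragraph. By injectivity, $m'$ is then an iterate of $m$. Thus $\widetilde X_n:=X_n^m$ does not depend on the choice of $m\in\mathcal S$ with $m\le n$. This defines a stationary solution, and $\widetilde X_n$ is a function of $(\zeta_j)_{j<n}$. Both $\widetilde X$ and any admissible trajectory eventually coincide with $X^0$, which proves stability.
\end{proof}

\subsection{Instability}

\begin{proof}[Proof of instability in Theorem \ref{main}]
By stationarity, we may start the system at index $-m$ and study $Q_0$ as $m\to\infty$. We condition on $\sigma$ and the initial state. All estimates are uniform in the initial state, so bounded convergence removes the conditioning.

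Suppose first that $\rho\ge1$. By (\ref{rec}), $Q_0\ge\max_{k\le m}\sum_{j=1}^k(N_{-j}-1)$. This tends to infinity if $\rho>1$. For $\rho=1$, recall that the partial sums of an integrable, centred, stationary ergodic sequence a.s.\ return infinitely often to every neighbourhood of zero (Atkinson, 1976). So $\lambda\sum_{j=1}^k\sigma_{-j}-k$ is bounded along a subsequence. Given $\sigma$, the $N_j$ are independent Poisson variables. By the central limit theorem, the sums $\sum_{j=1}^k(N_{-j}-1)$ are unbounded above with probability at least $1/2$. By Kolmogorov's zero-one law this probability is $1$.

Now let $\rho<1$ and $\lambda>\lambda^*$. Choose $a>1/\lambda$ with $H(a)=\infty$ a.s. Put $B(k)=B_{-k}+\dots+B_{-1}$. Put $S(k)=\sum_{i=1}^k(1+V_{-i})$ if $\E r<\infty$, and $S(k)=k$ otherwise. We claim that for every $\varepsilon>0$ there are $\theta>0$ and $k_0$ such that
\begin{equation}\label{many}
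\Pp\bigl(B(2k)\le\theta S(k)\bigr)\le\varepsilon\qquad\text{whenever }k_0\le k\le m/2 .
\end{equation}
Since $B(2k)\ge N_{-2k}+\dots+N_{-1}$, we have $B(2k)>\rho k$ with probability tending to one. This proves (\ref{many}) when $\E r=\infty$.

Suppose that $\E r<\infty$. Consider the queue without retrials,
\[
Q^S_{-2k}=0,\qquad Q^S_{j+1}=(Q^S_j-1)^++N_j .
\]
By induction, at least $Q_j^S$ of the customers who arrived after $s_{-2k}$ are in orbit at $s_j$. Let $P_k$ count the pairs of customers, both arriving in $[s_{-2k},s_0)$, such that the second arrives while the first is in orbit. Service $j$ contributes at least $N_j(Q_j^S-1)^++N_j(N_j-1)/2$ such pairs. Square the recursion, use $((q-1)^+)^2\le q^2-q$ for integers $q\ge0$, and sum. This gives
\begin{equation}\label{pairs}
\sum_{j=-2k}^{-1}Q_j^S\le2P_k+B(2k).
\end{equation}

For $k$ large and $1\le i\le k$, property (V) gives $V_{-i}=\sum_{j=-l}^{-i-1}(\sigma_j-a)$ with $i\le l\le2k$. The variable $Y=\sum_{j=-l}^{-i-1}N_j$ is Poisson with mean $\nu=\lambda(V_{-i}+a(l-i))$, and
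\[
Q^S_{-i}\ge Y-(l-i)\ge V_{-i}/a-W_i,\qquad W_i=\bigl(\nu/(\lambda a)-Y\bigr)^+ .
\]
Use $(x-b)^+\le x^2/(4b)$ with $x=\nu-Y$ and $b=\nu(1-1/(\lambda a))$. It shows that $\E W_i\le C$ for all $\nu>0$, and $W_i=0$ if $\nu=0$. Together with (\ref{pairs}), Markov's inequality and the bound $B(2k)>\rho k$, this shows that for large $k$
\[
S(k)\le C_\varepsilon\bigl(B(2k)+P_k\bigr)\quad\text{with probability at least }1-\varepsilon/2 .
\]
On the event $B(2k)\le\theta S(k)$, the number $P_k$ is at most the number of arrivals, counted with multiplicity, in the first $\lfloor\theta S(k)\rfloor$ retrial intervals begun from $s_{-2k}$ on. These intervals start at stopping times, so the latter number has mean at most $\lambda\theta S(k)\E r$. For $\theta\le1/(2C_\varepsilon)$, the probability in (\ref{many}) is thus at most $\varepsilon/2+2C_\varepsilon\lambda\theta\E r$. A small $\theta$ proves the claim.

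Choose $c$ and $M$ such that, with probability at least $1-\varepsilon$, we have $\sum_{j=1}^k(\sigma_{-j}+\gamma_{-j})\le ck+M$ for all $k$. Put $\varphi(k)=\Rb(ck+M)$ and
\[
Z=\sum_{k=1}^m\sum_{i\le B_{-k}}\I\{r_{-k,i}>ck+M\},\qquad\Lambda=\sum_{k=1}^mB_{-k}\varphi(k).
\]
On the chosen event, every retrial interval counted by $Z$ covers $s_0$, so $Q_0\ge Z$. Revealing the retrial times in the order of their use gives a supermartingale, and hence $\E e^{\Lambda/2-Z}\le1$. Therefore $\Pp(Z\le K,\ \Lambda\ge y)\le e^{K-y/2}$.

Put $c_k=\varphi(2k)-\varphi(2k+2)$. Then $\Lambda\ge\sum_{k_0\le k\le m/2}c_kB(2k)$. Moreover
\[
T_m:=\sum_{k_0\le k\le m/2}c_kS(k)\longrightarrow\infty ,
\]
because $\sum_kc_kS(k)=\sum_i(S(i)-S(i-1))\varphi(2i)$ diverges, by Lemma \ref{series} or by $\E r=\infty$. By (\ref{many}), the indices with $B(2k)\le\theta S(k)$ contribute at most $\varepsilon T_m$ to $T_m$ in expectation. So $\Pp(\Lambda<\theta T_m/2)\le2\varepsilon$. We conclude that $\limsup_m\Pp(Q_0\le K)\le3\varepsilon$ for every $K$.
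\end{proof}

\section{Independent Service Times}

For the M/G/1 retrial queue, $\lambda^*$ is either $0$ or $1/\E\sigma_1$, and every arrival rate can be classified. Let $r_1,r_2,\dots$ be i.i.d.\ with law $R$ and independent of $\sigma_1$.

\begin{thm}\label{iid}
Let the service times be i.i.d.\ and let $R$ be nonlattice. The system is stable if
\begin{equation}\label{crit}
\lambda\E\sigma_1<1\qquad\text{and}\qquad\E\max\bigl(r_1,\dots,r_{\lceil\sigma_1^2\rceil}\bigr)<\infty .
\end{equation}
In every other case it is unstable.
\end{thm}

\begin{proof}
For an integer $n\ge1$ and $p\in[0,1]$, the number $1-(1-p)^n$ lies between $(1-e^{-1})\min(1,np)$ and $\min(1,np)$. So the second condition in (\ref{crit}) is equivalent to
\begin{equation}\label{three}
\sum_{k\ge1}\E\min\bigl(1,(1+\sigma_1^2)\Rb(k)\bigr)<\infty .
\end{equation}
By Theorem \ref{main}, it suffices to show, for each $a>\E\sigma_1$, that (\ref{three}) holds if and only if $H(a)<\infty$ a.s.

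If $H(a)<\infty$, then (\ref{weighted}) and $\sigma_{-k}\le a+V_{1-k}$ give $\sum(1+\sigma_{-k}^2)\Rb(k)<\infty$ a.s. Kolmogorov's three series theorem yields (\ref{three}).

Conversely, assume (\ref{three}). Put $x_k=\Rb(k)^{-1/2}$. We may assume that every $x_k$ is finite, since otherwise $H(a)$ is a finite sum. We have $\sum_l\Pp(\sigma_1>x_{\lceil l/2\rceil})<\infty$. Hence a.s., for large $k$, $\sigma_{-l}\le x_k$ for all $k<l\le2k$. By (V), $V_{-k}$ is then eventually equal to the waiting time $V'_{-k}$ computed with the service times $\sigma_j\wedge x_k$. Kingman (1962) bounds the mean stationary waiting time by the variance of an increment divided by twice the absolute value of its mean. Thus
\[
\Rb(k)\,\E V'_{-k}\le\frac{\Rb(k)\,\E(\sigma_1\wedge x_k)^2}{2(a-\E\sigma_1)}=\frac{\E\min(1,\sigma_1^2\Rb(k))}{2(a-\E\sigma_1)} .
\]
These terms are summable, and so is $\Rb(k)$. Hence $H(a)<\infty$ a.s.
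\end{proof}

\subsection{Pareto distributions for service and retrial times}

Suppose that $\Pp(\sigma_1>x)\asymp x^{-\alpha}$ and $\Rb(x)\asymp x^{-\beta}$ as $x\to\infty$, with $\alpha,\beta>1$. As $p\to0$, the quantity $\E\min(1,p(1+\sigma_1^2))$ is of order $p^{\alpha/2}$ if $\alpha<2$, and is $O(p\log(1/p))$ otherwise. By (\ref{three}), the system is stable if and only if
\[
\lambda\E\sigma_1<1\qquad\text{and}\qquad\alpha\beta>2 .
\]
For example, let both the service and the retrial times have density $\frac43(1+x)^{-7/3}$ on $(0,\infty)$. Both means equal $3$, yet $Q_n\to\infty$ in probability for every $\lambda>0$. This disproves the stability assertion in Theorem 1 of Kernane (2008).

\subsection{Service times with finite variance}

If $\E\sigma_1^2<\infty$, the expectation in (\ref{crit}) lies between $\E r$ and $\E\lceil\sigma_1^2\rceil\,\E r$. The system is then stable if and only if $\lambda\E\sigma_1<1$ and $\E r<\infty$.

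\section{Retrial Times with Quadratic or Lighter Tails}

We return to stationary ergodic service times and ask when the load alone decides stability.

\begin{thm}\label{univ}
Let $R$ be nonlattice. If $\sup_{x>0}x^2\Rb(x)<\infty$, then for every stationary ergodic service sequence the system is stable when $\lambda\E\sigma_1<1$ and unstable otherwise. If the supremum is infinite, there is an i.i.d.\ service sequence with finite mean for which the system is unstable for every $\lambda>0$.
\end{thm}

\begin{proof}
The first part uses the classical estimate for the Marcinkiewicz integral (Stein, 1970, Chapter I). Let $a>\E\sigma_1$, and choose $M$ with $\Pp(V_0\le M)>0$. On this event $V_{-k}\le V_0+ak\le(M+a)k$. By stationarity,
\[
\E\Bigl[\I\{V_0\le M\}\sum_{k\ge1}\frac{V_{-k}}{k^2}\Bigr]\le\E\Bigl[V_0\sum_{k\ge1}\frac{\I\{V_0\le(M+a)k\}}{k^2}\Bigr]\le2(M+a).
\]
So $H(a)$ is finite with positive probability, hence a.s. Thus $\lambda^*=1/\E\sigma_1$, and Theorem \ref{main} applies.

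For the second part, choose $x_j>0$ with $x_j^2\Rb(x_j)\ge4^j$ for $j\ge1$, and put $y_j=\Rb(x_j)^{-1/2}\in[1,2^{-j}x_j]$. Let $\sigma_1$ have the law $c\sum_j2^{-j}y_j^{-1}\delta_{y_j}$, where $c$ is the normalizing constant. Its mean is $c$. The expectation in (\ref{crit}) is at least $c(1-e^{-1})\sum_j2^{-j}x_j/y_j=\infty$, and Theorem \ref{iid} applies.
\end{proof}

\subsection{Retrial times with finite variance}

The system is \emph{strong coupling convergent} if it is stable and, for every fixed state $x$, the trajectories started from $x$ at the indices $0,-1,-2,\dots$ all coincide with $\widetilde X$ after a single a.s.\ finite index. This is the mode of convergence considered by Kernane (2008), applied here to the full state of the recursion of Section 1.

\begin{thm}\label{strong}
Let $R$ be nonlattice with $\E r^2<\infty$, and let the service times be stationary and ergodic. If $\lambda\E\sigma_1<1$, the system is strong coupling convergent.
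\end{thm}

\begin{proof}
Stability follows from Theorem \ref{univ}. We need a bound that holds for all starting indices at once.

\emph{Properties of the driving sequence.} For $j<0$, put $b_j=\lceil4|j|(1+\sigma_j)/\E(r\wedge1)\rceil$. The following hold a.s.
\begin{itemize}
\item[(a)] $\sum_{i\le b_j}(r_{j,i}\wedge1)>2|j|(1+\sigma_j)$ for large $|j|$.
\item[(b)] $\max_{i\le b_j}r_{j,i}=o(|j|)$.
\item[(c)] For fixed $L$, we have $\sum_{j=-n}^{-1}\sum_{i\le b_j}r_{j,i}\I\{r_{j,i}>L\}\le(C\,\E[r;r>L]+o(1))n^2$, where $C$ is nonrandom and does not depend on $L$.
\item[(d)] Fix $\theta>0$ and an interval $I$ with $\Pp(r\in I)>0$. For large $|j|$, every run of at least $\theta|j|$ consecutive terms of $r_{j,1},\dots,r_{j,b_j}$ has a proportion at least $\Pp(r\in I)/2$ of its terms in $I$.
\end{itemize}
Each follows from the Borel--Cantelli lemma. For (a) and (d), use Hoeffding's inequality given $\sigma$, with $b_j\ge|j|$ and $\E b_j=O(|j|)$. For (b), use $\sum_kk\Rb(\varepsilon k)<\infty$ for every $\varepsilon>0$. For (c), use Chebyshev's inequality given $\sigma$, noting that the sum eventually has at most $Cn^2$ terms.

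Put $c=(1-\rho)/4$, $\varepsilon=c/40$ and $\eta=\varepsilon\E\sigma_1/2$. Call a state \emph{$n$-small} if it has at most $cn$ customers and no residual time above $\eta n$. Write $n'=\lfloor n/2\rfloor$. We claim that a.s., for all large $n$ and simultaneously for all trajectories,
\begin{equation}\label{halve}
X_{-n}\text{ is }n\text{-small}\quad\Longrightarrow\quad X_{-n'}\text{ is }n'\text{-small}.
\end{equation}
In the proof of this claim, ``large $n$'' and $o(n)$ depend on $\zeta$ only. The \emph{block} is the set of indices $-n\le j<-n'$.

Let $X_{-n}$ be $n$-small. By the ergodic theorem for $N_j$, the orbit size stays below $n$ during the block. By (\ref{count}) and (a), $B_j\le b_j$ in the block. The block lasts longer than $\eta n$, so by (b) the residual times in $X_{-n'}$ are $o(n)$. It remains to bound $Q_{-n'}$.

\emph{Exceptional indices.} We discard four sets of indices $j$ of the block. Each has at most $\varepsilon n$ elements for large $n$.
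\begin{enumerate}
\item Those with $\min(\gamma_j,\sigma_j)\le\delta$, where $\delta\in(0,1)$ is fixed small enough.
\item Those with $s_j-s_{-n}\le\eta n$. There are at most $\eta n/\E\sigma_1+o(n)$ of them.
\item Those remaining for which at least $cn/8$ elements of $X_j$ exceed $L\ge1$. Each such element belongs to a retrial interval that is longer than $L$, was drawn in the block, and covers $[s_j,s_j+\delta)$. The intervals $[s_j,s_j+\delta)$ are disjoint. So (c) gives the required count if $L$ is fixed large enough.
\item Those with $\sum_{i=j}^{j+D-1}\sigma_i<L+L_0$ or $\sum_{i=j}^{j+D-1}(\sigma_i+\gamma_i)>L_1$. Here $L_0$ is given by (S) for the accuracy $\delta/4$, and first $D$ and then $L_1$ are fixed large enough.
\end{enumerate}

\emph{A large orbit gives a short idle time.} Suppose that $j$ is not exceptional, $j+D$ is in the block, and $Q_j\ge cn/4$. We show that $\min X_{j+D}\le\delta$.

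Measure time from $s_j$, and put $T=s_{j+D}-s_j\in[L+L_0,L_1]$. By (S), fix finitely many sums of support points, each with at most $p_0$ terms, that approximate every point of $[L_0,L_1+1]$ within $\delta/4$. Put $h=\delta/(4p_0+8)$. At least $cn/8$ elements of $X_j$ lie in $[0,L]$. So for some $u\in[0,L]$, at least $\theta_0n$ of them lie in $[u-h,u+h]$, where $\theta_0=ch/(8(L+h))$. Choose one of the fixed sums $x_1+\dots+x_p$ within $\delta/4$ of $T+\delta/2-u$, and put
\[
I_q=u+x_1+\dots+x_q+[-(q+1)h,(q+1)h],\qquad0\le q\le p .
\]
Every $I_q$ lies to the left of $T+\delta$, and $I_p\subset(T,T+\delta)$.

Assume that $\min X_{j+D}>\delta$. We show by induction that $I_q\cap[0,\infty)$ contains at least $\theta_qn$ retrials that were scheduled before $T$, for constants $\theta_q>0$. This holds for $q=0$. If it holds for $q$, our assumption forces all these retrials to occur before $T$. At most $D$ of them succeed. Hence one of the $D$ services blocks at least $\theta_qn/(2D)$ attempts during $I_q$. The attempts blocked by that service during $I_q$ receive consecutive retrial times. If $q<p$, then by (d) a fixed positive proportion of these times lie in $[x_{q+1}-h,x_{q+1}+h]$, which gives the statement for $q+1$. For $q=p$ we have a contradiction, since $I_p$ lies to the right of $T$. Only finitely many instances of (d) were used, and they do not depend on $n$, $j$ or the trajectory.

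\emph{Proof of (\ref{halve}).} Let $j$ and $j+D$ be in the block with $Q_j\ge cn/4$. By the last step, cycle $j+D$ serves a customer from the orbit unless $j$ or $j+D$ is exceptional. This excludes at most $8\varepsilon n$ values of $j$. Uniformly in $i$ in the block,
\[
\sum_{j=i}^{-n'-1}(N_j-1)=-(1-\rho)(-n'-i)+o(n).
\]
If $Q_j\ge cn/4$ throughout the block, then (\ref{rec}) gives $Q_{-n'}\le cn-2cn+8\varepsilon n+o(n)<0$, which is impossible. So there is a last $i$ in the block with $Q_i<cn/4$. Summing (\ref{rec}) from $i$ gives $Q_{-n'}\le cn/4+8\varepsilon n+o(n)\le cn'$. This proves (\ref{halve}) for all $n\ge n_0(\zeta)$.

\emph{Renovation.} A fixed state $x$ is $m$-small for large $m$. By iterating (\ref{halve}), the trajectory started from $x$ at $-m$ is $n$-small at some index $-n$ with $n<n_0$. By (\ref{rec}) and (\ref{count}), a single cycle maps any set $\mathcal C_{K}$ into some $\mathcal C_{K'}$, where $K'$ depends only on $K$ and the driving variables of that cycle. Hence all the trajectories started from $x$ at indices $\le0$ lie, at index $0$, in one set $\mathcal C_{K^*}$. Here $K^*$ is an a.s.\ finite function of $(\zeta_j)_{j<0}$.

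Fix a large $K$ with $\Pp(K^*\le K)>0$. Given $\sigma$, the events $\{K^*\le K\}$ and $E_0$ are independent, so their intersection has positive probability. By ergodicity, its shift by some $n\ge0$ occurs a.s. By (\ref{clear}), all trajectories started from $x$ at indices $\le n$ are then empty at $n+K$. They coincide from then on, and their common continuation couples with $\widetilde X$.
\end{proof}

\begin{rem}
For dependent service times, $\lambda^*$ can lie strictly between $0$ and $1/\E\sigma_1$, even if the service times are bounded. Let $\Rb(x)\asymp x^{-4/3}$. Let $\sigma$ be the stationary version of a sequence of i.i.d.\ groups, each made of one service of length $1$ followed by $\ell$ services of length $2$, where $\Pp(\ell>x)\asymp x^{-4/3}$. For $a\ge2$ we have $V_n=0$, so $H(a)<\infty$. For $\E\sigma_1<a<2$ and large $i$, the $i$th complete group before the origin contributes at least a constant times $\ell_i^2\Rb(Ci)$ to $H(a)$. The sum of these terms diverges a.s., by the three series theorem. Hence $\lambda^*=1/2<1/\E\sigma_1$.
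\end{rem}

\begin{rem}
The proof of instability does not use the nonlattice assumption. We have not decided stability for lattice $R$, strong coupling when $\E r^2=\infty$, or the boundary case $\lambda=\lambda^*<1/\E\sigma_1$. The boundary case does not arise for i.i.d.\ service times or when $\Rb(x)=O(x^{-2})$.
\end{rem}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altman, E., Borovkov, A.A., 1997. On the stability of retrial queues. Queueing Systems 26, 343--363.
\item Atkinson, G., 1976. Recurrence of co-cycles and random walks. J. London Math. Soc. (2) 13, 486--488.
\item Baccelli, F., Haji-Mirsadeghi, M.-O., Khezeli, A., 2018. Eternal family trees and dynamics on unimodular random graphs. Contemp. Math. 719, 85--127.
\item Borovkov, A.A., 1998. Ergodicity and Stability of Stochastic Processes. Wiley.
\item Coifman, R.R., Meyer, Y., Stein, E.M., 1985. Some new function spaces and their applications to harmonic analysis. J. Funct. Anal. 62, 304--335.
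\item Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.
\item He, Q.-M., Li, H., Zhao, Y.Q., 2000. Ergodicity of the BMAP/PH/s/s+K retrial queue with PH-retrial times. Queueing Systems 35, 323--347.
\item Kernane, T., 2008. Conditions for stability and instability of retrial queueing systems with general retrial times. arXiv:0802.1812.
\item Kernane, T., A\"{\i}ssani, A., 2006. Stability of retrial queues with versatile retrial policy. J. Appl. Math. Stoch. Anal. 2006.
\item Kingman, J.F.C., 1962. Some inequalities for the queue GI/G/1. Biometrika 49, 315--324.
\item Koba, E.V., Kovalenko, I.N., 2004. Result cited as described in Kernane (2008).
\item Liang, H.M., Kulkarni, V.G., 1993. Stability condition for a single-server retrial queue. Adv. Appl. Probab. 25, 690--701.
\item Morozov, E., 2007. A multiserver retrial queue: regenerative stability analysis. Queueing Systems 56, 157--168.
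\item Morozov, E., Phung-Duc, T., 2017. Stability analysis of a multiclass retrial system with classical retrial policy. Perform. Eval. 112, 15--26.
\item Nekrasova, R., 2022. Sufficient stability conditions for a multi-orbit retrial system with general retrials under classical retrial policy. Springer, doi:10.1007/978-3-030-97110-6\_19.
\item Stein, E.M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.
\end{list}

\end{document}
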